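# Efficient estimation of a rough quantile density function under the $\mathbb L_p$ risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the wavelet estimators of Chesneau, Dewan and Doosti can be improved when the quantile density $g$ of a distribution on $[0,1]$ is bounded but rough. For each $1\le p<\infty$, we prove a local asymptotic minimax lower bound for the $\mathbb L_p$ risk, given by an explicit functional of $g$. One estimator, depending only on $p$, attains it, constant included, when $g$ has $\mathbb L_p$ smoothness of some order $\alpha<1/2$, and also on an explicit range of Besov balls. We deduce the exact minimax constant, in variational form, on Hölder balls of order below $1/2$. For $p>3/2$ we obtain the exact local risk at a piecewise Lipschitz function with jumps. For $p=2$, we give an example where every estimator that keeps or discards the empirical wavelet coefficients has a local mean integrated squared error asymptotically at least $4/3$ times the optimal one.

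**Keywords:** Quantile density, local asymptotic minimax bound, exact constants, wavelet thresholding

**2010 MSC:** 62G07, 62G20, 62C20

## 1. Introduction

**Motivation.** Let $X_1,\dots,X_n$ be iid on $[0,1]$, with distribution function $F$, quantile function $Q$ and quantile density $g=Q'$. Chesneau, Dewan and Doosti [2] estimate the wavelet coefficients of $g$ by
$$\hat d_{j,k}=\int_0^1\psi_{j,k}(\hat F(x))\,dx,\tag{1.1}$$
where $\hat F$ is the empirical distribution function. They obtain the usual rates of density estimation under their assumption **(A)**, a Hölder condition of order $1/2$, and much slower upper bounds without it. We ask for the best possible $\mathbb L_p$ risk when **(A)** fails, at an individual $g$ and including the constant.

**On the source of the error.** Write $X_i=Q(U_i)$ with $U_i$ uniform. The spacings around rank $nv$ measure $g$ near $U_{(\lceil nv\rceil)}$. This point differs from $v$ by a nearly Gaussian amount of variance $v(1-v)/n$. If $g$ is rough, the shift matters more than the noise in the spacings. Our results show that the problem then behaves as the estimation of a function of a Gaussian location parameter.

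**Overview of previous works.** Kernel estimators of $g$ are studied in [17], [6] and [13]. Franguridi [7] and Jacobsen and Neumeyer [12] treat the boundaries. They assume that $g$ is differentiable and use bandwidths much larger than $n^{-1/2}$. The analysis in [2] rests on the warped wavelets of [14], and [21] gives upper bounds for block thresholding. We know of no published efficiency bound for a rough $g$. In the standard models, the classical exact constants concern the $\mathbb L_2$ loss [18] and the uniform loss [16].

Several of our ingredients have precedents. The lower bound follows the scheme of Hájek [8], and the last step of the estimator is Pitman's rule [19]. Windows of width $\sqrt{v(1-v)/n}$ occur in the Harrell–Davis quantile estimator [10, 20] and in the Bayesian estimators of [11]. Oscillating quantile functions are used in [1] to prove lower bounds for Wasserstein barycenters.

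**Contributions.** Let $Z$ be standard normal and $1\le p<\infty$. Up to a small correction at the endpoints, our bound is
$$V_n(g)^p=\int_0^1\min_{a\in\mathbb R}\mathbb E\Big|g\Big(v+\sqrt{v(1-v)/n}\,Z\Big)-a\Big|^p\,dv .$$
We prove the following for bounded $g$.

- If $g$ has $\mathbb L_p$ smoothness $\alpha\in(0,1)$, no estimator beats $V_n(g)$ by more than $o(n^{-\alpha/2})$ throughout a shrinking neighbourhood of $g$.
- One estimator satisfies an oracle inequality with leading term $V_n(g)$ and leading constant tending to one.
- The two bounds meet when $\alpha<1/2$, and on the Besov balls satisfying (3.1) below. They give the asymptotic minimax risk on these balls and on Hölder balls of order below $1/2$.
- For $p=2$, along an explicit sequence of functions, no choice of resolution levels or thresholds makes the estimators of [2] efficient.

We do not treat unbounded $g$, the case $p=\infty$, or the boundary of the range (3.1).

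**Paper organization.** Section 2 defines the bound and the estimator. Section 3 states the main results, Section 4 gives two examples, and Section 5 contains the proofs.

## 2. Estimators

**Conventions.** Throughout, $g$ is a probability density on $[0,1]$, $Q(u)=\int_0^ug$, and $p\in[1,\infty)$ is fixed. Functions on $[0,1]$ are extended to be even and 2-periodic, unless stated otherwise. They are then functions on $\mathbb T=\mathbb R/2\mathbb Z$, which carries the uniform probability measure. We write $\|\cdot\|_p$ for the norm of $\mathbb L_p(\mathbb T)$, and $|Y|_p=(\mathbb E|Y|^p)^{1/p}$ for a random variable $Y$. Set
$$R_n(\hat g,g)=\big(\mathbb E_g\|\hat g-g\|_p^p\big)^{1/p},\qquad R_n(\hat g,\mathcal G)=\sup_{g\in\mathcal G}R_n(\hat g,g),\qquad R_n(\mathcal G)=\inf_{\hat g}R_n(\hat g,\mathcal G).$$

**The efficiency bound.** For $v\in[0,1]$, put
$$\sigma(v)=\sqrt{v(1-v)},\qquad \sigma_n(v)=\big(\sigma(v)^2/n+n^{-3/2}\big)^{1/2}.$$
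The term $n^{-3/2}$ keeps the window from collapsing at the endpoints. With $\mu(Y)=\min_a|Y-a|_p$, define the seminorm
$$V_n(g)=\Big(\int_0^1\mu\big(g(v+\sigma_n(v)Z)\big)^p\,dv\Big)^{1/p}.\tag{2.1}$$

**Neighbourhoods.** Let $\epsilon_n=n^{-1/2}\ln n$. Let $\mathcal S_n$ be the set of $C^3$ maps $S$ such that $S-\mathrm{id}$ is odd, 2-periodic, and bounded by $\epsilon_n$ together with its first three derivatives. Put
$$g_S=(g\circ S)S',\qquad \mathcal N_n(g)=\{g_S:\ S\in\mathcal S_n\}.$$
The function $g_S$ is the derivative of $Q\circ S$. Passing from $g$ to $g_S$ multiplies the density of $X_1$ by a factor $1+O(\epsilon_n)$.

**Thresholding step.** We begin with a translation invariant form of hard thresholding, in the spirit of [3] and [5]. Let $K(x)=\frac{15}{16}(1-x^2)_+^2$ and $K_j=2^jK(2^j\cdot)$. In analogy with (1.1), set
$$\hat g_j(v)=\int_0^1\sum_{l\in\mathbb Z}\big\{K_j(v+2l-\hat F(x))+K_j(v+2l+\hat F(x))\big\}\,dx.$$
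With $2^J\le n^{3/4}<2^{J+1}$ and $\lambda_j=2^{j/2}n^{-1/2}\ln n$, define
$$\tilde g=\hat g_0+\sum_{j=1}^J(\hat g_j-\hat g_{j-1})\mathbf 1_{\{|\hat g_j-\hat g_{j-1}|\ge\lambda_j\}}.$$
Writing $\Delta_jg=(K_j-K_{j-1})*g$, the usual error of such a rule is
$$\rho_n(g)=\lambda_0+\sum_{j=1}^J\big\|\min(|\Delta_jg|,\lambda_j)\big\|_p.$$

**Centring step.** For a bounded random variable $Y$, let $c_n(Y)$ be the midpoint of the interval
$$\{a:\ |Y-a|_p\le(1+1/\ln n)\,\mu(Y)\}.$$
Our estimator is
$$\hat g_E(v)=c_n\big(\tilde g(v+\sigma_n(v)Z)\big),\tag{2.2}$$
where $c_n$ is computed over $Z$ with the data fixed. This is a running Gaussian mean of $\tilde g$ when $p=2$, and a regularized running median when $p=1$.

**Smoothness classes.** Let $\omega_p(g,t)=\sup_{|x|\le t}\|g(\cdot+x)-g\|_p$. For $0<\alpha<1$, let $\mathcal G_\alpha(M)$ be the set of densities such that $\|g\|_\infty\le M$ and $\omega_p(g,t)\le Mt^\alpha$ for all $t>0$.

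Exact constants depend on the norm, so we fix one. For $0<s<2$ and $1\le r,q\le\infty$, put
$$\mathcal K_r(g,t)=\inf_\gamma\{\|g-\gamma\|_r+t^2\|\gamma''\|_r\},\qquad |g|_{s,r,q}=\big\|t^{-s}\mathcal K_r(g,t)\big\|_{\mathbb L_q((0,1),\,dt/t)},$$
where $\gamma$ ranges over 2-periodic functions. The Besov ball $B^s_{r,q}(M)$ is the set of densities with $|g|_{s,r,q}\le M$. For $s<1+1/r$, the underlying spaces are those of [2]. As there, $s_*=\min(s,s-1/r+1/p)$. The Hölder ball $\mathcal H^s(L)$ is the set of densities with $|g(x)-g(y)|\le L|x-y|^s$.

## 3. Theoretical results

### 3.1. First results

The first theorem applies to every estimator, even one built with knowledge of the centre $g$ of the neighbourhood.

**Theorem 3.1.** *Let $0<\alpha<1$. Uniformly over $g\in\mathcal G_\alpha(M)$,*
$$R_n(\mathcal N_n(g))\ge V_n(g)-o(n^{-\alpha/2}).$$

The proof uses exponential families of fixed dimension whose likelihood does not involve $g$. This is the reason for the uniformity.

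The second theorem needs no smoothness.

**Theorem 3.2.** *There exist $C$ and $n_0$, depending only on $p$ and $M$, such that for all $n\ge n_0$ and all $g\le M$,*
$$R_n(\hat g_E,g)\le\Big(1+\frac C{\ln n}\Big)V_n(g)+C\ln n\,\Big\{\rho_n(g)+\omega_p\big(g,n^{-3/4}\ln^2n\big)\Big\}.$$

The proof shows that $\tilde g$ estimates a shifted version of $g$. Integration over $v$ then turns the frequentist risk of (2.2) into the posterior risk (2.1).

### 3.2. Exact results under additional assumptions

Consider the range
$$\frac1r<s<\frac1r+\frac12,\qquad s_*<\frac{2s}{2s+1}.\tag{3.1}$$
The condition $s>1/r$ is assumed throughout [2]. The other two say that $n^{-s_*/2}$ is polynomially slower than the usual rates of density estimation. When $r\ge p$, the range is $1/r<s<1/2$.

**Theorem 3.3.**

*(i) Let $\mathcal G=\mathcal G_\alpha(M)$ with $\alpha<1/2$, or let $\mathcal G=B^s_{r,q}(M)$ under (3.1), with $\alpha=s_*$. Uniformly over $g\in\mathcal G$, both $R_n(\mathcal N_n(g))$ and $R_n(\hat g_E,\mathcal N_n(g))$ equal $V_n(g)+o(n^{-\alpha/2})$.*

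*(ii) Under (3.1), for every $q\in[1,\infty]$ and $M>0$,*
$$R_n\big(B^s_{r,q}(M)\big)\sim R_n\big(\hat g_E,B^s_{r,q}(M)\big)\sim\sup_{g\in B^s_{r,q}(M)}V_n(g)\asymp n^{-s_*/2}.$$

Thus one estimator is asymptotically minimax, constant included, on all these balls at once. In this range, the bound $n^{-s_*p/(2s_*+4)}$ of [2, Theorem 3.1] improves to $n^{-s_*p/2}$, and $\hat g_E$ cannot be improved further to first order.

On Hölder balls we can identify the limit. Define
$$H_{s,p}=\lim_{T\to\infty}\frac1T\sup_h\int_0^T\min_a\mathbb E|h(x+Z)-a|^p\,dx,$$
where $h$ ranges over the functions on $\mathbb R$ with $|h(x)-h(y)|\le|x-y|^s$.

**Theorem 3.4.** *Let $0<s<1/2$, $L>0$ and $1\le p<\infty$. The limit $H_{s,p}$ exists, lies in $(0,\mathbb E|Z|^{sp}]$, and*
$$\lim_{n\to\infty}n^{sp/2}R_n(\mathcal H^s(L))^p=L^pH_{s,p}\,\frac{\Gamma(1+sp/2)^2}{\Gamma(2+sp)}.$$
*The estimator $\hat g_E$ attains this limit.*

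## 4. Examples

**Jumps.** The treatment of discontinuities is one of the reasons given in [2] for using wavelets. At a discontinuity the bound can be computed. Let $\Phi$ be the standard normal distribution function.

**Proposition 4.1.** *Let $p>3/2$. Let $g$ be piecewise Lipschitz, with finitely many jumps, and at least one, of sizes $\delta_i$ at points $u_i\in(0,1)$. Then*
$$R_n(\mathcal N_n(g))^p\sim R_n(\hat g_E,\mathcal N_n(g))^p\sim\frac{\kappa_p}{\sqrt n}\sum_i|\delta_i|^p\sqrt{u_i(1-u_i)},$$
*where*
$$\kappa_p=\int_{\mathbb R}\big\{\Phi(z)^{-1/(p-1)}+\Phi(-z)^{-1/(p-1)}\big\}^{1-p}dz.$$
*In particular, $\kappa_2=1/\sqrt\pi$.*

**Inefficiency of selection rules.** Take the compactly supported $C^1$ wavelet basis of [2]. Call $\hat g$ a *selection estimator* if each wavelet coefficient $\langle\hat g,\psi_{j,k}\rangle$ equals either $\hat d_{j,k}$ or $0$. The choice may depend on the data in any way. This class contains the linear and hard thresholding estimators of [2], with any tuning, as well as hard block thresholding.

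Fix $0<s<1/2$ and a nonzero $\chi\in C_c^\infty(0,1)$. Set $\beta(v)=2\sqrt{2\ln2}\,\arcsin\sqrt v$ and
$$h_n=n^{-s/2}\chi\cos(\sqrt n\,\beta),\qquad g_n=1+h_n-\int_0^1h_n.$$
For large $n$, the $g_n$ are densities lying in one Hölder ball of order $s$.

**Theorem 4.2.** *Let $p=2$. Then $V_n(g_n)^2\sim\frac38\|\chi\|_2^2n^{-s}$ and $R_n(\hat g_E,\mathcal N_n(g_n))^2\sim V_n(g_n)^2$. Every sequence of selection estimators $\hat g$ satisfies*
$$\liminf_{n\to\infty}\frac{R_n(\hat g,\mathcal N_n(g_n))^2}{V_n(g_n)^2}\ge\frac43.$$

The frequency is chosen so that the optimal rule halves the observed oscillation. Keeping a coefficient and discarding it are then equally far from optimal.

## 5. Proofs

### 5.1. Auxiliary results

The letter $C$ denotes constants that may vary, and $n$ is taken large. An event of probability $O(n^{-2p})$ is called *negligible*. We discard such events only for variables bounded by $Cn$, at a cost $O(1/n)$ in $|\cdot|_p$. The event $\{|Z|>\ln n\}$ is negligible.

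We have $\sigma_n\le n^{-1/2}$ and $|\sigma_n'|\le n^{-1/4}$. Hence, for $|z|\le\ln n$, the map $\Psi_z(v)=v+\sigma_n(v)z$ is a bi-Lipschitz bijection of $\mathbb T$, with
$$|\Psi_z'-1|\le n^{-1/4}\ln n.\tag{5.1}$$

**Lemma 5.1.** *Let $Y,Y'$ be random points of $\mathbb T$, at distance at most $\delta$ on an event $\mathcal A$. Suppose that the measures $\mathbb P(Y\in\cdot\,,\mathcal A)$ and $\mathbb P(Y'\in\cdot\,,\mathcal A)$ have densities at most $C_0$. Then*
$$|(g(Y)-g(Y'))\mathbf 1_{\mathcal A}|_p\le4C_0^{1/p}\omega_p(g,\delta).$$

**Lemma 5.2.** *For bounded random variables $Y,Y'$ on the same space,*
$$|\mu(Y)-\mu(Y')|\le|Y-Y'|_p,\qquad |c_n(Y)-c_n(Y')|\le9\ln n\,|Y-Y'|_p.$$

Let $\hat U$ be the empirical distribution function of the $U_i$. Put $D=\hat U-\mathrm{id}$ and $u_n(v)=U_{(\lceil nv\rceil)}$. Extend $D$ and $u_n-\mathrm{id}$ to odd 2-periodic functions, and do the same for Brownian bridges.

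**Lemma 5.3.** *One can construct the $U_i$, a Brownian bridge $B$ and an event $\Omega_n$ with negligible complement such that, on $\Omega_n$ and for all $u,v$,*
$$\Big|D(u)-\frac{B(u)}{\sqrt n}\Big|\le\frac{C\ln n}n,\qquad |D(u)-D(v)|\le C\sqrt{\frac{|u-v|\ln n}n}+\frac{C\ln n}n.\tag{5.2}$$

**Lemma 5.4.** *Let $g\le M$, and let $v$ be uniform on $\mathbb T$ and independent of the sample. Then $u_n(v)$ is uniform on $\mathbb T$, $|\tilde g|\le Cn$, and*
$$|\tilde g(v)-g(u_n(v))|_p\le C\{\rho_n(g)+\omega_p(g,n^{-3/4})\}.$$

**Lemma 5.5.** *The following hold uniformly over $S\in\mathcal S_n$.*

*(a) Uniformly over $g\in\mathcal G_\alpha(M)$, we have $V_n(g)\le Cn^{-\alpha/2}$, $g_S\in\mathcal G_\alpha(CM)$ and $V_n(g_S)\le V_n(g)+o(n^{-\alpha/2})$.*

*(b) We have $|g_S|_{s,r,q}\le(1+C\epsilon_n)|g|_{s,r,q}+C\epsilon_n$. The same inequality holds for the Hölder seminorm of order $s<1$.*

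### 5.2. Proofs of the auxiliary results

**Proof of Lemma 5.1.** Let $\gamma(u)=\delta^{-1}\int_0^\delta g(u+t)\,dt$. Both $\|g-\gamma\|_p$ and $\delta\|\gamma'\|_p$ are at most $\omega_p(g,\delta)$. On $\mathcal A$,
$$|g(Y)-g(Y')|\le|g-\gamma|(Y)+|g-\gamma|(Y')+\int_{-\delta}^\delta|\gamma'(Y+t)|\,dt.$$
Minkowski's inequality concludes. □

**Proof of Lemma 5.2.** The first bound is the triangle inequality. For the second, put $\eta=1/\ln n$, $e=|Y-Y'|_p>0$, $\mu'=\mu(Y')$ and $f(b)=|Y'-b|_p$. Let $a'$ minimize $f$, and let $a$ belong to the interval that defines $c_n(Y)$. Then
$$f(a)\le(1+\eta)\mu'+3e,\qquad |a-a'|\le f(a)+f(a')\le3(\mu'+e).$$
Take $t=3e/(\eta\mu'+3e)$ and $b=a+t(a'-a)$. Convexity gives $f(b)\le(1+\eta)\mu'$, and $|b-a|\le9e/\eta$. By symmetry, the two intervals are within Hausdorff distance $9e/\eta$, and so are their midpoints. □

**Proof of Lemma 5.3.** The theorem of Komlós, Major and Tusnády [15] provides a construction and universal constants $a,b,c>0$ such that
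$$\mathbb P\Big(\sup_u|nD(u)-\sqrt nB(u)|>a\ln n+x\Big)\le be^{-cx}\qquad\text{for all }x>0.$$
This gives the first bound. Next, apply Gaussian tail bounds to the increments of $B$ between the points $i/n$, and to its oscillation between consecutive points. A union bound gives $|B(u)-B(v)|\le C\sqrt{(|u-v|+1/n)\ln n}$ outside a negligible event. The second bound follows. □

**Proof of Lemma 5.4.** An order statistic with a uniformly chosen rank is uniform, which proves the first claim. The second follows from $|\hat g_j|\le C2^j$.

The substitution $x=Q(u)$ gives
$$\hat g_j(v)=\int_{\mathbb R}K_j(v-u-D(u))\,g(u)\,du.$$
Put $y=u_n(v)$, so that $|y+D(y)-v|\le1/n$. On $\Omega_n$ we have $v-u-D(u)=y-u+W$, where
$$|W|\le C\sqrt{|y-u|\ln n/n}+C\ln n/n.$$
Let $h=2^{-j}\ge n^{-3/4}$. If $|y-u|>2h$, then $|W|\le|y-u|/2$, so $K_j(y-u+W)$ and $K_j(y-u)$ both vanish. Otherwise they differ by at most $Ch^{-2}\sqrt{h\ln n/n}$. Therefore
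$$|\hat g_j(v)-K_j*g(y)|\le CM\sqrt{\ln n/(nh)}\le\lambda_j/4.$$

If the $j$th difference is kept, then $|\Delta_jg(y)|\ge\lambda_j/2$ and its error is at most $\lambda_j/2$. If it is discarded, its error is $|\Delta_jg(y)|\le3\lambda_j/2$. Hence, on $\Omega_n$,
$$|\tilde g(v)-g(y)|\le\lambda_0+2\sum_{j=1}^J\min(|\Delta_jg(y)|,\lambda_j)+|K_J*g-g|(y).$$
Take norms, using that $y$ is uniform and that $\|K_J*g-g\|_p\le\omega_p(g,2^{-J})$. □

**Proof of Lemma 5.5.** (a) Let $v$ be uniform and independent of $Z$. Conditionally on $Z=z$ with $|z|\le\ln n$, Lemma 5.1 and (5.1) give
$$|g(\Psi_z(v))-g(v)|_p\le C(|z|/\sqrt n)^\alpha.$$
Hence $V_n(g)\le Cn^{-\alpha/2}$. Lemma 5.1 applied to $S(v)$ and $S(v+t)$, together with $|S''|\le\epsilon_n$, shows that $g_S\in\mathcal G_\alpha(CM)$.

Next, $g_S=g\circ S+O(\epsilon_n)$, and for $|z|\le\ln n$,
$$|S(\Psi_z(v))-\Psi_z(S(v))|\le Cn^{-3/4}\ln^2n.$$
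By Lemma 5.1, $|g_S(\Psi_Z(v))-g(\Psi_Z(S(v)))|_p=o(n^{-\alpha/2})$. Lemma 5.2 and the substitution $w=S(v)$ finish the proof.

(b) We have $\|f_S\|_r\le(1+C\epsilon_n)\|f\|_r$ for every $f$, and
$$(\gamma_S)''=\gamma''(S)S'^3+3\gamma'(S)S'S''+\gamma(S)S'''.$$
Periodicity and $\int_0^1g=1$ imply
$$\|\gamma'\|_r+\|\gamma\|_r\le C(\|\gamma''\|_r+\|g-\gamma\|_r+1).$$
So $\mathcal K_r(g_S,t)\le(1+C\epsilon_n)\mathcal K_r(g,t)+C\epsilon_nt^2$ for $t\le1$, which proves the Besov bound. The Hölder bound follows directly from $|S'-1|\le\epsilon_n$ and $|S''|\le\epsilon_n$. □

### 5.3. Proofs of the main results

**Proof of Theorem 3.1.** Fix an integer $m$ and numbers $A>N\ge1$. The symbols $O$ and $o$ may depend on them, but not on $g$.

*The prior.* Let $e_l(u)=\sqrt2\cos(\pi lu)$, $b_l(u)=\int_0^ue_l$ and $b_\theta=\sum_{l\le m}\theta_lb_l$. Take $\theta$ uniform on $[-A,A]^m$, and consider the probability densities
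$$f_\theta=\exp\Big(n^{-1/2}\sum_{l\le m}\theta_le_l-\Lambda_n(\theta)\Big).$$
By orthonormality, $n\Lambda_n(\theta)=|\theta|^2/2+O(n^{-1/2})$. Let $G_\theta$ be the distribution function of $f_\theta$, and let $S_\theta=G_\theta^{-1}$. Then $S_\theta\in\mathcal S_n$ for large $n$, and
$$S_\theta=\mathrm{id}-n^{-1/2}b_\theta+O(1/n),\qquad S_\theta'=1+O(n^{-1/2}).\tag{5.3}$$

The variables $Y_i=S_\theta(U_i)$ have density $f_\theta$, and $X_i=Q(Y_i)$ has quantile density $g_\theta:=g_{S_\theta}$. It suffices to bound from below the Bayes risk of estimators based on the $Y_i$.

*The posterior.* Put $W_l=n^{-1/2}\sum_ie_l(Y_i)$ and $W=(W_1,\dots,W_m)$. The likelihood is $\exp(\theta\cdot W-n\Lambda_n(\theta))$. On the cube, the posterior density is therefore at least $1-o(1)$ times the density of $\mathcal N(W,I_m)$.

Let $\mathcal E=\{\max_l|W_l|\le A-N\}$. Since $\mathbb E_\theta W_l=\theta_l+o(1)$ and $\mathrm{Var}_\theta W_l\le2$, Chebyshev's inequality gives
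$$\limsup_n\mathbb P(\mathcal E^c)\le m(N+\sqrt A)/A+Cm/A.$$

Let $\xi'$ be standard normal in $\mathbb R^m$, and let $\pi_N=\mathbb P(\max_l|\xi_l'|\le N)$. Let $\xi$ have the law of $\xi'$ conditioned on this event, coupled so that $\xi=\xi'$ when the event occurs. On $\mathcal E$, the posterior dominates $(1-o(1))\pi_N$ times the law of $W+\xi$.

*The posterior risk.* Fix data in $\mathcal E$ and the value of an estimator $\hat g$. Let $v$ be uniform and independent of $(\xi,\xi')$. With $w=S_W(v)$, (5.3) gives
$$S_{W+\xi}(v)=w-b_\xi(w)/\sqrt n+O(1/n).$$
Apply Lemma 5.1 conditionally on $\xi$, and change variables from $v$ to $w$. With $w$ now uniform and $a=\hat g\circ S_W^{-1}$, we get
$$|\hat g(v)-g_{W+\xi}(v)|_p\ge(1-o(1))\,\big|a(w)-g(w-b_\xi(w)/\sqrt n)\big|_p-o(n^{-\alpha/2}).$$

Replace $\xi$ by $\xi'$. Outside a negligible event, $w\mapsto w-b_{\xi'}(w)/\sqrt n$ has derivative $1+o(1)$, and $|b_\xi-b_{\xi'}|\le|\xi-\xi'|$. By Lemma 5.1, the cost is at most
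$$Cn^{-\alpha/2}\big(\mathbb E|\xi-\xi'|^{\alpha p}\big)^{1/p}+O(1/n).$$

For each $w$, the variable $b_{\xi'}(w)$ is centred normal with variance $\varsigma_m(w)^2=\sum_{l\le m}b_l(w)^2$. Whatever $a$ is, the remaining norm is thus at least
$$\Big(\int_0^1\mu\big(g(w+\varsigma_m(w)Z/\sqrt n)\big)^p\,dw\Big)^{1/p}.$$
The function $\varsigma_m$ is Lipschitz. Lemma 5.2, and Lemma 5.1 applied conditionally on $Z$, show that this quantity is at least
$$V_n(g)-Cn^{-\alpha/2}\big(\|\varsigma_m-\sigma\|_\infty^\alpha+o(1)\big).$$

Altogether, the $p$th root of the Bayes risk is at least
$$(1-o(1))\big(\pi_N\mathbb P(\mathcal E)\big)^{1/p}\Big[V_n(g)-Cn^{-\alpha/2}\Big\{\big(\mathbb E|\xi-\xi'|^{\alpha p}\big)^{1/p}+\|\varsigma_m-\sigma\|_\infty^\alpha+o(1)\Big\}\Big]_+,$$
where $C$ does not depend on $m$, $N$ or $A$. By Parseval's identity, $\sum_{l\ge1}b_l^2=\sigma^2$, and the series converges uniformly. Recall that $V_n(g)\le Cn^{-\alpha/2}$. Now let $n$, $A$, $N$ and $m$ tend to infinity, in this order. □

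**Proof of Theorem 3.2.** Let $v$ be uniform on $\mathbb T$ and $Z$ standard normal, independent of each other and of the objects in Lemma 5.3. Put
$$Z'=-B(v)/\sigma(v),\qquad w=\Psi_Z(v),\qquad y=\Psi_{Z'}(v).$$
Given $v$, the variable $Z'$ is standard normal. Hence $v$, $Z$ and $Z'$ are independent. Let $\mathcal A=\Omega_n\cap\{|Z|,|Z'|\le\ln n\}$ and $\delta_n=n^{-3/4}\ln^2n$.

On $\mathcal A$ we have $|u_n(w)-v|\le Cn^{-1/2}\ln n$. So (5.2) gives
$$u_n(w)=w-D(u_n(w))+O(1/n)=w-B(v)/\sqrt n+O(\delta_n).$$
Also, $|\sigma_n-\sigma/\sqrt n|\le n^{-3/4}$ and $|\sigma_n(y)-\sigma_n(v)|\le n^{-3/4}\ln n$. It follows that, on $\mathcal A$,
$$|u_n(w)-\Psi_Z(y)|\le C\delta_n,\qquad |v-\Psi_{-Z'}(y)|\le C\delta_n.\tag{5.4}$$
By (5.1) and Lemma 5.4, the four points in (5.4) satisfy the density condition of Lemma 5.1 with $C_0=2$.

Define the deterministic function $\bar c(x)=c_n(g(\Psi_Z(x)))$, which is bounded by $3M$. Apply Lemma 5.2 conditionally on everything but $Z$. The point $w$ is independent of the sample and has a bounded density on $\{|Z|\le\ln n\}$. Lemmas 5.4 and 5.1 therefore give
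$$|\hat g_E(v)-\bar c(y)|_p\le9\ln n\,|\tilde g(w)-g(\Psi_Z(y))|_p\le C\ln n\,\{\rho_n(g)+\omega_p(g,\delta_n)\}.$$
The second part of (5.4) gives
$$|g(v)-g(\Psi_{-Z'}(y))|_p\le C\omega_p(g,\delta_n)+C/n.$$

Finally, given $Z'=z$ with $|z|\le\ln n$, the density of $y$ is at most $1+Cn^{-1/4}\ln n$. By the symmetry of $Z'$,
$$\mathbb E|\bar c(y)-g(\Psi_{-Z'}(y))|^p\le(1+Cn^{-1/4}\ln n)\int_{\mathbb T}\mathbb E|\bar c(x)-g(\Psi_Z(x))|^p\,dx+Cn^{-2p}.$$
By the definition of $c_n$, the integral is at most $(1+1/\ln n)^pV_n(g)^p$. The triangle inequality concludes, since $\rho_n(g)\ge1/n$. □

**Proof of Theorem 3.3.** (i) Consider first the Besov case. Under (3.1), $0<s_*<1$. The embedding $B^s_{r,q}\subset\mathbb L_\infty\cap B^{s_*}_{p,\infty}$ (see [4] and [9, Chapter 9]) places the ball in some $\mathcal G_{s_*}(M')$. Hence $\|\Delta_jg\|_p\le C2^{-js_*}$. The kernel $K_j-K_{j-1}$ is even with zero integral, so we also have
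$$\|\Delta_jg\|_r\le C\mathcal K_r(g,2^{-j})\le C2^{-js}.$$

Write $2^j=n^x$ with $0\le x\le3/4$. The $j$th term of $\rho_n(g)$ is at most $Cn^{-e(x)}\ln n$, where $e(x)$ is the maximum of
$$\frac{1-x}2,\qquad s_*x,\qquad\text{and, if }r<p,\quad b(x)=\frac rp\,sx+\Big(1-\frac rp\Big)\frac{1-x}2.$$
The last exponent comes from $\min(|\Delta|,\lambda)^p\le|\Delta|^r\lambda^{p-r}$.

We claim that $e(x)>s_*/2$ for every $x$. Put $x_0=1/(2s+1)$. For $x\le x_0$, the first exponent is at least $s/(2s+1)>s_*/2$. For $x>1/2$, the second exceeds $s_*/2$. If $r\ge p$, then $x_0>1/2$ and these two cases cover everything. If $r<p$, then $b(x_0)=s/(2s+1)>s_*/2$ and
$$2b(1/2)=\frac{sr}p+\frac12\Big(1-\frac rp\Big)>\frac{sr}p+\Big(s-\frac1r\Big)\Big(1-\frac rp\Big)=s_*.$$
Since $b$ is affine, it exceeds $s_*/2$ between $x_0$ and $1/2$. This proves the claim.

By continuity, $\rho_n(g)\le Cn^{-s_*/2-c}$ for some $c>0$. For $\mathcal G_\alpha(M)$ with $\alpha<1/2$, the first two exponents, with $s=s_*=\alpha$, give the same conclusion. In both cases Theorem 3.2 yields, uniformly,
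$$R_n(\hat g_E,g)\le V_n(g)+o(n^{-\alpha/2}).\tag{5.5}$$
By Lemma 5.5, the neighbourhoods $\mathcal N_n(g)$ lie in a ball of the same type with a larger radius, and $V_n\le V_n(g)+o(n^{-\alpha/2})$ on them. Together with Theorem 3.1, this proves (i).

(ii) The upper bound is (5.5). For the lower bound, fix $\eta\in(0,1)$. Given $g$ in the ball, put $g^\eta=\eta+(1-\eta)g$. By Lemma 5.5(b), $\mathcal N_n(g^\eta)$ lies in the ball for large $n$, uniformly in $g$. Since $V_n(g^\eta)=(1-\eta)V_n(g)$, Theorem 3.1 gives
$$R_n(B^s_{r,q}(M))\ge(1-\eta)\sup_gV_n(g)-o(n^{-s_*/2}).$$

It remains to bound the supremum from below. Take
$$g(v)=1+cn^{-s/2}\cos(\pi\lceil\sqrt n\rceil v)\quad(r\ge p),\qquad g(v)=1+cn^{-(s-1/r)/2}\varphi\big(\sqrt n(v-\tfrac12)\big)\quad(r<p),$$
where $\varphi\ne0$ is smooth, compactly supported and has zero integral. In both cases $\mathcal K_r(g,t)\le Ccn^{-s/2}\min(1,nt^2)$, so $g$ is in the ball for small $c$.

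After rescaling by $\sqrt n$, the quantity $\mu$ in (2.1) is a continuous positive function of parameters in a compact set, multiplied by the amplitude. This holds for $v\in[1/4,3/4]$ in the first case and for $|v-1/2|\le n^{-1/2}$ in the second. Hence $V_n(g)\ge c'n^{-s_*/2}$. □

**Proof of Theorem 3.4.** The ball lies in some $\mathcal G_s(M)$. By (5.5) and the first part of the proof of (ii), both risks equal $\sup_{\mathcal H^s(L)}V_n+o(n^{-s/2})$. We compute this supremum.

Let $\mathcal H_1$ be the class of functions $h$ in the definition of $H_{s,p}$. Put
$$\mu_h(x)=\mu(h(x+Z)),\qquad a(T)=\sup_{h\in\mathcal H_1}\int_0^T\mu_h^p.$$
The function $a$ is subadditive, and $a(T)\le T\,\mathbb E|Z|^{sp}$. So $H_{s,p}$ exists and equals $\inf_Ta(T)/T$. Any nonconstant periodic $h\in\mathcal H_1$ shows that it is positive. We also note that, if $h,h'\in\mathcal H_1$ agree on $[x-d,x+d]$, then
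$$|\mu_h(x)-\mu_{h'}(x)|\le2\big||Z|^s\mathbf 1_{\{|Z|>d\}}\big|_p.\tag{5.6}$$

Divide $[0,1]$ into $N$ equal intervals $I_i$, and let $t_i$ be the value of $\sigma/\sqrt n$ at the midpoint of $I_i$. By the Hölder condition, replacing $\sigma_n$ by $t_i$ on $I_i$ changes $n^{s/2}V_n(g)$ by at most $CN^{-s/2}+o(1)$. After this replacement, scaling bounds the contribution of $I_i$ to $V_n(g)^p$ by
$$L^pt_i^{sp+1}a(|I_i|/t_i)=(1+o(1))L^pH_{s,p}|I_i|\,t_i^{sp}.\tag{5.7}$$

For the converse, choose $h\in\mathcal H_1$ with $\int_0^T\mu_h^p\ge TH_{s,p}-1$. The even $2T$-periodic extension $h_T$ of $h|_{[0,T]}$ belongs to $\mathcal H_1$. By (5.6), the mean of $\mu_{h_T}^p$ over a period is at least $H_{s,p}-C/T$. After translating and subtracting a constant, we may assume that $h_T\ge0$ and $h_T(0)=0$.

In each $I_i$, place as many whole periods of $Lt_i^sh_T(\cdot/t_i)$ as fit, and put zero on the rest. The resulting function $k$ is nonnegative and vanishes at the junctions, so its Hölder constant is at most $L$. Thus $1+k-\int_0^1k\in\mathcal H^s(L)$ for large $n$. By (5.6), this density achieves the right side of (5.7) with $H_{s,p}-C/T$ in place of $H_{s,p}$.

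Let $n$, then $T$, then $N$ tend to infinity. The limit is $L^pH_{s,p}\int_0^1\sigma^{sp}$, which is the stated value. □

**Proof of Proposition 4.1.** Here $g\in\mathcal G_{1/p}(M)$ for some $M$. The members $f$ of $\mathcal N_n(g)$ are piecewise Lipschitz with uniform constants. So $|\Delta_jf|\le C2^{-j}$ outside a set of measure $C2^{-j}$, and the $j$th term of $\rho_n(f)$ is at most
$$C\min(2^{-j},\lambda_j)+C2^{-j/p}\lambda_j\le C\big(n^{-1/3}+n^{-1/8-3/(4p)}\big)\ln n.$$
Both exponents exceed $1/(2p)$ in absolute value. By Theorems 3.1 and 3.2 and Lemma 5.5(a), both risks equal $V_n(g)+o(n^{-1/(2p)})$.

Write $g$ as a step function plus a Lipschitz function. The latter changes $V_n$ by $O(n^{-1/2})$. For a Bernoulli variable $Y$ of parameter $t$,
$$\mu(Y)^p=\{t^{-1/(p-1)}+(1-t)^{-1/(p-1)}\}^{1-p}.$$
Substitute $v=u_i+\sigma_n(u_i)z$ near each jump. Gaussian tails justify dominated convergence, which gives the formula. Finally, $\kappa_2=\int\Phi(z)\Phi(-z)\,dz=1/\sqrt\pi$. □

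**Proof of Theorem 4.2.** Put $E_n=n^{-s}\|\chi\|_2^2/2$. Uniformly in $v$ and in $|x|\le C\ln n$,
$$h_n(v+x/\sqrt n)=n^{-s/2}\big\{\chi(v)\cos(\sqrt n\beta(v)+\beta'(v)x)+o(1)\big\}.\tag{5.8}$$
Since $\beta'\sigma=\sqrt{2\ln2}$, we have $\mathbb E\,e^{i\beta'\sigma Z}=1/2$. Hence $\mathbb E\,h_n(\Psi_Z(v))=h_n(v)/2+o(n^{-s/2})$, and $V_n(g_n)^2\sim\frac34E_n$. The claim about $\hat g_E$ follows from Theorem 3.3(i).

*Step 1: the posterior mean.* Fix $\varepsilon\in(0,1/4)$. The proof of Theorem 3.1, applied at $g_n$, gives a prior with fixed $m$ and $A$ whose Bayes risk is eventually at least $(3/4-\varepsilon)E_n$.

Let $\hat G=\hat U\circ G_\theta$ be the empirical distribution function of the $Y_i$. Put $D^*=\hat G-\mathrm{id}$ and $h^\circ(v)=h_n(v-D^*(v))$. On $\Omega_n$, the function $D^*$ satisfies the second bound in (5.2), and $\sqrt nD^*=b_\theta+B+o(1)$ uniformly. With $\varphi=\sqrt n\beta-\beta'b_\theta$, (5.8) gives
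$$g_\theta-1=n^{-s/2}\{\chi\cos\varphi+o(1)\},\qquad h^\circ=n^{-s/2}\{\chi\cos(\varphi-\beta'B)+o(1)\}.\tag{5.9}$$
By (5.2), on each interval of length at most $n^{-1/3}$, the functions in braces are uniformly within $o(1)$ of sinusoids with frequency of order $\sqrt n$. So $\|g_\theta-1\|_2^2$ and $\|h^\circ\|_2^2$ are both $(1+o(1))E_n$ on $\Omega_n$.

Moreover, $\mathbb E_\theta\cos(\varphi-\beta'B)=\frac12\cos\varphi$. Therefore
$$\mathbb E\|1+h^\circ/2-g_\theta\|_2^2=\big(\tfrac14-\tfrac12+1+o(1)\big)E_n=\big(\tfrac34+o(1)\big)E_n.$$
Since $h^\circ$ is a function of the $Y_i$, the posterior mean $\bar g$ satisfies
$$\mathbb E\|\bar g-1-h^\circ/2\|_2^2\le(\varepsilon+o(1))E_n.\tag{5.10}$$

*Step 2: the empirical coefficients.* Choose $0<3c<1/2-s$, and a compact interval $I\subset(0,1)$ whose interior contains the support of $\chi$. Let $\mathcal I_n$ index the wavelets supported in $I$ with $n^{1/2-c}\le2^j\le n^{1/2+c}$. Put $t_{j,k}=\langle h^\circ,\psi_{j,k}\rangle$. We show that, on $\Omega_n$,
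$$\sum_{\mathcal I_n}t_{j,k}^2=(1+o(1))E_n,\qquad \sum_{\mathcal I_n}(\hat d_{j,k}-t_{j,k})^2=o(E_n).\tag{5.11}$$

By (5.9), the oscillation of $h^\circ$ at scale $n^{-1/2-c}$ is $o(n^{-s/2})$. Jackson's inequality then shows that the finer levels carry energy $o(E_n)$.

The averages of $h^\circ$ over intervals of length $n^{-1/2+c/2}$ are also $o(n^{-s/2})$. The scaling functions at a level $2^j\asymp n^{1/2-c}$ are Lipschitz on a much longer scale. So the coefficients of $h^\circ$ on them are $o(n^{-s/2}2^{-j/2})$, and the coarser levels carry energy $o(E_n)$ too. At the intermediate levels, wavelets outside $\mathcal I_n$ do not meet the support of $h^\circ$. This proves the first part of (5.11).

For the second part, write
$$\hat d_{j,k}=\int\psi_{j,k}(u+D^*(u))\,g_n(u)\,du$$
and put $x=k2^{-j}$. All points involved are within $Cn^{-1/2+c}$ of $x$. At these points, $D^*$ differs from $D^*(x)$ by at most
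$$\delta=Cn^{-3/4+c/2}\sqrt{\ln n}\le2^{-j}.$$
Replacing $D^*(u)$ by $D^*(x)$ thus costs at most $C2^{j/2}\delta$. Since $\int\psi_{j,k}=0$, the resulting integral is $\int\psi_{j,k}(v)h_n(v-D^*(x))\,dv$. It differs from $t_{j,k}$ by at most $Cn^{(1-s)/2}2^{-j/2}\delta$. The sum of the squared errors is at most
$$Cn^{1+2c}\delta^2+Cn^{1-s}\delta^2\ln n=o(n^{-s}).$$

*Step 3: conclusion.* Whether a selection estimator keeps or discards a coefficient,
$$|\langle\hat g,\psi_{j,k}\rangle-t_{j,k}/2|\ge|t_{j,k}|/2-|\hat d_{j,k}-t_{j,k}|.$$
By (5.11), $\|\hat g-1-h^\circ/2\|_2\ge(1/2-o(1))\sqrt{E_n}$ on $\Omega_n$. Combining this with (5.10),
$$\mathbb E\|\hat g-g_\theta\|_2^2=\mathbb E\|\bar g-g_\theta\|_2^2+\mathbb E\|\hat g-\bar g\|_2^2\ge\Big\{\tfrac34-\varepsilon+\big(\tfrac12-\sqrt\varepsilon\big)^2-o(1)\Big\}E_n.$$
Let $\varepsilon\to0$ and divide by $V_n(g_n)^2\sim\frac34E_n$. □
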